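# Sharp Limit Theory for the Option-Implied COS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the option-implied Fourier-cosine (iCOS) estimators of Vladimirov (2023) are asymptotically normal, and extends them to estimators of optimal accuracy. With $n$ noisy options and $N$ expansion terms, we prove a Berry–Esseen bound for prices, deltas and the risk-neutral density for every $N=o(n)$. The earlier condition for the density was $N=o(n^{1/6})$. For generic smooth densities, the original price and density estimators are correctly centered inside the strike range if and only if $N\gg n^{1/9}$. The original delta estimator is inconsistent, and we replace it. Adding $2q$ closed-form regressors lowers the threshold to $n^{1/(4q+9)}$ and gives minimax rates at every strike. A tapered version attains the exact minimax constant for the density.

## 1 Introduction

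A cross-section of option quotes is informative about prices at unlisted strikes, hedge ratios and the risk-neutral density (RND). Quotes are noisy and finite in number, so estimates of these objects need reliable standard errors. The iCOS method of Vladimirov (2023), henceforth V23, estimates all three by combining the cosine expansion of Fang and Oosterlee (2008) with the spanning formula of Carr and Madan (2001).

The main results of V23 (Propositions 4–6) assert asymptotic normality as $n,N\to\infty$, provided that $N=o(n^{1/2})$ for prices and deltas and $N=o(n^{1/6})$ for the RND. They place no lower bound on $N$ and do not identify the rate of convergence.

In this paper, we embed iCOS in a family indexed by an order $q\ge0$. Order zero gives the original price and RND estimators. We obtain four results.

1. The Gaussian approximation and feasible standard errors are valid for all $N=o(n)$, at every strike including the endpoints, and for every quadrature rule considered in V23.
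2. We find the exact leading bias and variance. For generic smooth densities, the $t$-statistics are asymptotically standard normal at interior strikes if and only if $N^{4q+9}/n\to\infty$. At the endpoints the condition is $N^{4q+7}/n\to\infty$. Propositions 4 and 5 of V23 therefore need an additional hypothesis.
3. The delta estimator of V23 has variance of order $N^2$ and need not be asymptotically normal. Our replacement has variance of order $N^3/n$.
4. For a suitable $q$, the estimators attain the minimax rates over Sobolev classes. A tapered RND estimator attains the minimax integrated risk including its constant.

Our paper belongs to the literature on non-parametric inference from options. Kernel and local polynomial methods are studied by Aït-Sahalia and Lo (1998), Aït-Sahalia and Duarte (2003) and Härdle, Okhrin and Wang (2015). Cui and Yu (2021) imply cosine coefficients from options, and Monnier (2013) uses a singular value decomposition of the put operator. More recently, De Vries (2026) bounds the error of projection-based option portfolios, and Lim and Zhang (2026) derive minimax Wasserstein rates from basket quotes. We know of no earlier necessary conditions for the iCOS limit theory, and of no exact Sobolev minimax constant for the RND.

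We also draw on the statistical literature. Correcting a trigonometric series with polynomials is a classical device, used by Eubank and Speckman (1990) in regression and by Eckhoff (1995) in numerical analysis. The pointwise rates in our fourth result are the usual ones for derivative estimation (cf. Stone, 1980). The taper is due to Pinsker (1980), and our lower bound uses the localization idea of Golubev and Nussbaum (1990). Exact constants for heteroskedastic regression and for derivatives are given by Efromovich and Pinsker (1996) and Efromovich (1998), respectively. These results do not cover iCOS, which combines numerical integration with a regression whose regressors vanish as $N$ grows. The main technical work is the analysis of that degenerate regression.

Section 2 introduces the method and the new regressors. Section 3 states the results, Section 4 compares them with published simulations, and Section 5 concludes. All proofs are in Appendix A.

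## 2 Option-implied COS method

### 2.1 Option-implied information

We quote prices forward, so the interest rate is zero. Let $S_0$ be the spot price. The terminal price $S_T$ has risk-neutral law $\mathbb Q$ with mean $F\in[\alpha,\beta]$, where $0<\alpha<\beta$ are fixed. The call and out-of-the-money prices are $C_0(x)=\mathbb E^{\mathbb Q}(S_T-x)^+$ and $O_0(x)=C_0(x)-(F-x)^+$.

Throughout, a strike $x$ and the variable $t=\log(x/\alpha)$ are identified, and $L=\log(\beta/\alpha)$. The law of $\log(S_T/\alpha)$, restricted to $[0,L]$, has density $f$. Our targets are

$$T_0(x)=C_0(x),\qquad T_1(x)=\frac{C_0(x)-xC_0'(x)}{S_0},\qquad T_2(x)=xC_0''(x)=f(t).\tag{1}$$

Under the homogeneity assumption of V23, $T_1$ is the call delta (Bates, 2005).

Let $u_m=m\pi/L$ and define

$$A_m=\int_0^Lf(s)\cos(u_ms)\,ds,\qquad H_m(x)=\frac2L\int_t^L(\alpha e^s-x)\cos(u_ms)\,ds,$$

$$\psi_m(x)=\frac{u_m}{x^2}(\sin u_mt-u_m\cos u_mt),\qquad D_m=\cos\Big(u_m\log\frac F\alpha\Big)+\int_\alpha^\beta\psi_mO_0\,dx.$$

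Since $\psi_m$ is the second derivative of $\cos u_mt$ in $x$, integration by parts gives

$$D_m=1+\int_\alpha^\beta\psi_mC_0\,dx=A_m+\theta_0^++(-1)^m\theta_0^-,\tag{2}$$

where $\theta_0^+=1+C_0'(\alpha)$ and $\theta_0^-=-C_0'(\beta)$. In V23 these are $\theta_p$ and $-\theta_c$.

### 2.2 Boundary regressors

Write $\|\cdot\|$ for the norm of $L^2(0,L)$. For an integer $p\ge1$, let $\mathcal F(p,R)$ be the set of laws as above for which $f$ has $p$ weak derivatives and $\|f^{(p)}\|\le R$. No boundary conditions are imposed. Integrating by parts $p$ times and using Bessel's inequality, we get for $m\ge1$

$$A_m=\sum_{1\le k\le p/2}\frac{\theta_k^++(-1)^m\theta_k^-}{u_m^{2k}}+\widetilde A_m,\qquad \frac2L\sum_{m\ge1}u_m^{2p}\widetilde A_m^2\le R^2,\tag{3}$$

where $\theta_k^+=(-1)^kf^{(2k-1)}(0)$ and $\theta_k^-=(-1)^{k-1}f^{(2k-1)}(L)$. This suggests the regressors

$$Z_k^\pm(x)=\sum_{m\ge N}(\pm1)^mu_m^{-2k}H_m(x),\qquad k\ge0.$$

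Evaluating the cosine series of the payoff $(\alpha e^s-x)^+$ at $s=0$ and $s=L$ gives

$$Z_0^+=-{\sum_{m<N}}'H_m,\qquad Z_0^-=\beta-x-{\sum_{m<N}}'(-1)^mH_m,\tag{4}$$

where the prime halves the term $m=0$. These are the regressors $Z_p^N$ and $-Z_c^N$ of V23. The regressors with $k\ge1$ also have closed forms, because $\sum_{m\ge1}(\pm1)^mu_m^{-2k}\cos(u_ms)$ is a polynomial on $[0,L]$.

## 3 Estimation

### 3.1 The observation scheme

**Assumption 1.** The strikes are $K_i=\alpha+(i-1)\Delta$, $i=1,\dots,n$, with $\Delta=(\beta-\alpha)/(n-1)$. The quadrature weights $w_i$ are those of a left or right Riemann sum, the trapezoidal rule, or Simpson's rule (with $n$ odd).

For $1<i<n$ we thus have $w_i=1+(-1)^i/3$ under Simpson's rule and $w_i=1$ otherwise. Set $\bar w=10/9$ and $\bar w=1$, respectively.

**Assumption 2.** We observe $O(K_i)=O_0(K_i)+\varepsilon_i$, equivalently $C(K_i)=C_0(K_i)+\varepsilon_i$. The errors are independent and centered. Uniformly in $i$ and $n$, their variances $\sigma_i^2$ are bounded away from zero and their fourth moments are bounded.

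The next assumption is needed only for exact constants.

**Assumption 3.** $\sigma_i=\sigma(K_i)$ for a Lipschitz function $\sigma>0$.

### 3.2 Price, delta and RND estimators

As in V23, let

$$\widehat D_m=\cos\Big(u_m\log\frac F\alpha\Big)+\Delta\sum_{i=1}^nw_i\psi_m(K_i)O(K_i).$$

Fix $q\ge0$. Regress $C(K_i)-\sum'_{m<N}\widehat D_mH_m(K_i)$ by OLS on a constant and on $Z_k^\pm(K_i)$, $0\le k\le q$. The price estimator of order $q$ is

$$\widehat C(x)={\sum_{m<N}}'\widehat D_mH_m(x)+\widehat{\bar\theta}+\sum_{k=0}^q\sum_\pm\widehat\theta_k^\pm Z_k^\pm(x).$$

Define $\widehat T_j$ by replacing $C_0$ with $\widehat C$ in (1). For $q=0$, $\widehat T_0$ and $\widehat T_2$ are exactly the price and RND estimators of V23. The delta estimator $\widehat T_1$ differs from the one in V23.

We have $\widehat T_j-\mathbb E\widehat T_j=\sum_ia_i\varepsilon_i$ with known weights $a_i$, which depend on $j$ and $x$. Define

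$$b_j=\mathbb E\widehat T_j-T_j,\qquad s_j^2=\sum_ia_i^2\sigma_i^2,\qquad \widehat s_j^2=\sum_ia_i^2\big(C(K_i)-\widehat C(K_i)\big)^2.$$

Below, $j\in\{0,1,2\}$, and $\Phi$ is the standard normal distribution function.

**Proposition 1.** *Let Assumptions 1–2 hold, let $1\le p\le2q+1$, and let $N\to\infty$ with $N/n\to0$. For large $n$ the regression has full rank, and the following hold uniformly in $x\in[\alpha,\beta]$ and $\mathbb Q\in\mathcal F(p,R)$.*

*(i) $s_j^2\asymp N^{2j+1}/n$ and $|b_j|\lesssim RN^{j-p-3/2}+N^{j+1}/n$.*

*(ii) We have*

$$\sup_y\left|\mathbb P\Big(\frac{\widehat T_j-T_j}{s_j}\le y\Big)-\Phi(y)\right|\lesssim\sqrt{\frac Nn}+R\sqrt{\frac n{N^{2p+4}}}.$$

*The second term can be dropped if $T_j$ is replaced by $\mathbb E\widehat T_j$.*

*(iii) $\mathbb E|\widehat s_j^2/s_j^2-1|\to0$.*

Feasible confidence intervals are therefore uniformly valid for $n^{1/(2p+4)}\ll N\ll n$. Within the range of the proposition, the RND estimator is consistent in mean square if and only if $N=o(n^{1/5})$.

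### 3.3 Exact bias and variance

Put $U=u_N$, $z=e^{\mathrm i\pi t/L}$, $(c_0,c_1,c_2)=(x,-x/S_0,1)$, and

$$\varphi_j^\pm(t)=\frac2L\operatorname{Re}\frac{\mathrm i^j(\pm z)^N}{1\mp z},\qquad\kappa_q=2^{2q+3}\Big/\binom{4q+6}{2q+3}.$$

For example, $\kappa_0=2/5$.

**Proposition 2.** *Let Assumptions 1–3 hold, let $f$ have $2q+3$ square-integrable derivatives, and let $N\to\infty$ with $N/n\to0$.*

*(i) For fixed $x\in(\alpha,\beta)$,*

$$s_j^2\sim\frac{\bar w\,c_j^2\,\sigma^2(x)}{\pi(2j+1)x^3}\,\Delta U^{2j+1},\tag{5}$$

$$b_j=c_j\kappa_qU^{j-2q-4}\big\{\theta_{q+1}^+\varphi_j^+(t)+\theta_{q+1}^-\varphi_j^-(t)+o(1)\big\}+o(s_j).\tag{6}$$

*(ii) If $N^{4q+9}/n\to\infty$, then for every $x\in(\alpha,\beta)$*

$$(\widehat T_j(x)-T_j(x))/\widehat s_j\xrightarrow{d}\mathcal N(0,1).\tag{7}$$

*If $N^{4q+9}/n\not\to\infty$ and $(\theta_{q+1}^+,\theta_{q+1}^-)\ne(0,0)$, then (7) fails for almost every $x$.*

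*(iii) If $\theta_{q+1}^+\neq0$, then (7) holds at $x=\alpha$ if and only if $N^{4q+7}/n\to\infty$. The same is true at $x=\beta$ if $\theta_{q+1}^-\ne0$.*

Parts (ii) and (iii) also hold with $s_j$ in place of $\widehat s_j$, by Proposition 1(iii).

In the Black–Scholes model, $f'$ vanishes at only one point, so the non-degeneracy condition in (ii) holds for $q=0$. The choice $N=\lceil n^{1/10}\rceil$ then meets the conditions of Propositions 4 and 5 of V23, but their conclusions fail at almost every strike.

For $q=0$, intervals for the RND that are valid at all interior strikes must shrink more slowly than $n^{-2/9}$, however smooth such a density is. At order $q$ this barrier becomes $n^{-(2q+2)/(4q+9)}$, and the exponent tends to $-1/2$ as $q$ grows.

### 3.4 The original delta estimator

V23 estimates the delta with $q=0$ by

$$\widehat\delta^{V}(x)=\frac1{S_0}\Big\{C(\beta)+\beta\widehat\theta_0^--\sum_{m=1}^{N-1}u_m\widehat B_mH_m(x)\Big\},$$

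$$\widehat B_m=\sin\Big(u_m\log\frac F\alpha\Big)+\Delta\sum_iw_i\widetilde\psi_m(K_i)O(K_i)-\frac{u_m}\beta(-1)^mC(\beta)+\frac{u_m}\alpha O(\alpha),$$

where $\widetilde\psi_m(x)=-u_mx^{-2}(\cos u_mt+u_m\sin u_mt)$.

**Proposition 3.** *Let Assumptions 1–2 hold, let $\mathbb Q\in\mathcal F(1,R)$, and let $N\to\infty$ with $N/n\to0$. For fixed $x\in(\alpha,\beta)$,*

$$\frac{LS_0}{2N}\big(\widehat\delta^V(x)-\mathbb E\widehat\delta^V(x)\big)-\varepsilon_n\to0\quad\text{in mean square}.$$

*In particular, $\widehat\delta^V(x)$ is inconsistent. With i.i.d. non-Gaussian errors it is not asymptotically normal.*

The estimator is thus dominated by the error in the single quote at the highest strike.

### 3.5 Optimal number of expansion terms

Fix $p\ge1$ and $R>0$, and take $q=\lfloor p/2\rfloor$. For integrated loss, we shrink the estimated coefficients toward the boundary terms in (3). Let

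$$V=\int_\alpha^\beta\frac{\sigma^2(x)}{x^4}dx,\qquad U_*=\left(\frac{\pi R^2(p+5)(2p+5)}{pV\Delta}\right)^{1/(2p+5)},\qquad\ell_m=\big(1-(u_m/U_*)^p\big)^+.$$

Run the regression with the trapezoidal rule and $N=\lceil U_*\log n\rceil$. Set

$$\widehat A_m=\widehat D_m-\widehat\theta_0^+-(-1)^m\widehat\theta_0^-,\qquad\widehat\Theta_m=\sum_{k=1}^q\frac{\widehat\theta_k^++(-1)^m\widehat\theta_k^-}{u_m^{2k}},$$

$$\widetilde f(t)=\frac{\widehat A_0}L+\frac2L\sum_{m\ge1}\big\{\ell_m\widehat A_m+(1-\ell_m)\widehat\Theta_m\big\}\cos u_mt.$$

**Proposition 4.** *Let Assumptions 1–3 hold and let $q=\lfloor p/2\rfloor$.*

*(i) If $N\asymp n^{1/(2p+4)}$, then*

$$\sup_{x\in[\alpha,\beta]}\ \sup_{\mathcal F(p,R)}\mathbb E(\widehat T_j-T_j)^2\lesssim n^{-(2p+3-2j)/(2p+4)}.$$

*With Gaussian errors, no estimator has a maximal risk of smaller order at any fixed $x\in[\alpha,\beta]$.*

*(ii) The tapered estimator satisfies*

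$$\sup_{\mathcal F(p,R)}\mathbb E\|\widetilde f-f\|^2\le(1+o(1))\,\frac{2p+5}5\,R^2U_*^{-2p}.$$

*With Gaussian errors, the reverse inequality holds for every sequence of estimators.*

The constant in (ii) is the exact minimax constant on the whole strike range. It cannot be improved by kernel, spline or shape-constrained methods.

## 4 Monte Carlo evidence

We have not run new simulations. Instead, we evaluate our formulas in the 30-day Black–Scholes design of V23 (Tables 2–4). There $F=S_0=4000$, $[\alpha,\beta]=[3400,4400]$, the volatility is $0.3$, $\Delta=5$ and $\sigma_i=0.025$. Simpson's rule is used with $N=14$, and with $N=25$ for the delta.

| $x/F$ | 0.90 | 0.95 | 1.00 | 1.05 |
|---|---|---|---|---|
| Price s.d., formula (5) | 0.0072 | 0.0070 | 0.0069 | 0.0067 |
| Reported in V23 | 0.0071 | 0.0066 | 0.0066 | 0.0072 |
| RND s.d., formula (5) | 0.026 | 0.024 | 0.022 | 0.021 |
| Reported in V23 | 0.024 | 0.020 | 0.021 | 0.024 |
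| RND bias, formula (6) | −0.0019 | 0.0027 | −0.0012 | −0.0058 |
| Reported in V23 | −0.0029 | 0.0037 | −0.0018 | −0.0052 |
| S.d. of $\widehat\delta^V$, Proposition 3 | 0.00121 | 0.00121 | 0.00121 | 0.00121 |
| Reported in V23 | 0.00118 | 0.00120 | 0.00116 | 0.00106 |

The formulas reproduce the oscillating RND bias, whose simulation error is about $0.0007$, and the flat standard deviation of $\widehat\delta^V$. For $\widehat T_1$ with $N=14$, formula (5) gives an at-the-money standard deviation of $0.00017$, about seven times smaller.

## 5 Conclusion

In this paper, we characterized the sequences $N=o(n)$ for which iCOS inference is valid, and replaced the original delta estimator with a consistent one. A few additional regressors make the method rate-optimal, and a taper makes the RND estimator asymptotically minimax. Our tuning parameters are deterministic, and the taper uses $p$, $R$ and $V$. Data-driven choices and dependent errors are not covered.

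## Appendix A Proofs

Unless stated otherwise, $N\to\infty$, $N/n\to0$ and $n$ is large. Let $t_i=\log(K_i/\alpha)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(0,L)$.

**Lemma 1.** *For absolutely continuous $G$, uniformly in $0\le u\le\pi\alpha/(2\Delta)$,*

$$\Big|\Delta\sum_iw_iG(K_i)K_i^{\mathrm iu}-\int_\alpha^\beta G(x)x^{\mathrm iu}dx\Big|\lesssim\frac1n\int_\alpha^\beta(|G|+|G'|)\,dx.$$

*For $u=0$, the weights $w_i$ may be replaced by $1$ or by $w_i^2/\bar w$.*

*Proof:* Since $G(x)=G(\beta)-\int G'(y)\mathbf 1\{x\le y\}dy$, it suffices to show that the error is $O(\Delta)$ for $G=\mathbf 1_{[\alpha,y]}$. This is immediate for $u=0$.

For general $u$ we use van der Corput's lemma (Titchmarsh, 1986, Lemma 4.8): if $\phi'$ is monotone and $|\phi'|\le3/4$ on an interval, then the sum of $e^{2\pi\mathrm i\phi}$ over the integers in that interval differs from its integral by $O(1)$. The phase $\phi(r)=(u/2\pi)\log(\alpha+(r-1)\Delta)$ has a monotone derivative in $[0,1/4]$, which handles the constant part of $w_i$. For the alternating part, apply the lemma to $\phi(r)+r/2$. Its derivative is monotone and lies in $[1/2,3/4]$, so the integral is itself $O(1)$ by integration by parts. The two endpoint weights contribute $O(\Delta)$. $\square$

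In particular, for a fixed Lipschitz function $\phi$ and any of the three types of weights,

$$\Delta\sum_iw_i\phi(K_i)a(t_i)b(t_i)=\int_0^Lx\phi(x)ab\,dt+O\Big(\frac{\|a\|\|b\|+\|a'\|\|b\|+\|a\|\|b'\|}n\Big).\tag{A.1}$$

We next identify the basis underlying iCOS. Let $e_0$ be the normalized multiple of $e^{-t}$. For $m\ge1$, let

$$e_m(t)=\sqrt{\tfrac2L}\cos(u_mt+\vartheta_m),\qquad\vartheta_m=\arctan\frac1{u_m},\qquad\lambda_m=\sqrt{\tfrac L2}\,u_m\sqrt{1+u_m^2}.$$

The $e_m$, $m\ge0$, are all the eigenfunctions of $-d^2/dt^2$ with $e'+e=0$ at both endpoints. They therefore form an orthonormal basis. Direct computation gives, for $m\ge1$,

$$\psi_m(x)=-\frac{\lambda_me_m(t)}{x^2},\qquad H_m(x)=\frac{2(-1)^m\beta}{L(1+u_m^2)}-\frac{x\,e_m(t)}{\lambda_m}.\tag{A.2}$$

Hence $Z_k^\pm=\text{const}-xW_k^\pm$, where

$$W_k^\pm(t)=\sum_{m\ge N}\frac{(\pm1)^me_m(t)}{u_m^{2k}\lambda_m}=\frac2L\operatorname{Re}\sum_{m\ge N}\frac{(\pm z)^m}{u_m^{2k+1}(u_m-\mathrm i)}.$$

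Put $\omega_k^\pm=U^{2k+3/2}W_k^\pm$. Let $t_+=0$, $t_-=L$, $x_+=\alpha$, $x_-=\beta$ and $d_\pm=|t-t_\pm|$.

**Lemma 2.** *For fixed $k\ge0$, we have $\omega_k^\pm\in C^2[0,L]$, and for $j\le2$:*

*(a) $|(\omega_k^\pm)^{(j)}(t)|\lesssim N^{j+1/2}/(1+Nd_\pm)$ uniformly in $t$.*

*(b) $(\omega_k^\pm)^{(j)}(t)=U^{j-1/2}\{\varphi_j^\pm(t)+O(1/N)\}$ for fixed $t\in(0,L)$.*

*(c) $(\omega_k^\pm)^{(j)}(t_\pm)=U^{j+1/2}\{v_{jk}+o(1)\}$, where*

$$v_{0k}=\frac2{\pi(2k+1)},\qquad v_{1k}=\mp\mathbf 1\{k=0\},\qquad v_{2k}=-\frac2{\pi(2k-1)}.$$

*Proof:* Let $r=2k+2-j$. After $j$ differentiations, the coefficient of $(\pm z)^m$ in $W_k^\pm$ is $g_m=\mathrm i^ju_m^{-r}(1+O(1/m))$. Its first and second differences are $O(m^{-r-1})$ and $O(m^{-r-2})$. Also $|1\mp z|\ge2d_\pm/L$. For $r\ge1$, summing by parts once and twice gives

$$\Big|\sum_{m\ge N}g_m(\pm z)^m\Big|\lesssim\frac{N^{-r}}{d_\pm},\qquad\sum_{m\ge N}g_m(\pm z)^m=\frac{g_N(\pm z)^N}{1\mp z}+O\Big(\frac{N^{-r-1}}{d_\pm^2}\Big).$$

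For $r\ge2$ the series is also absolutely bounded by $O(N^{1-r})$. This proves (a) and (b) for $r\ge2$. Part (c) follows by comparing sums with integrals, using $e_m'=-e_m$ at the endpoints when $j=1$.

The remaining cases are $k=0$ with $j=1,2$. Differentiating (4) gives

$$(W_0^\pm)'+W_0^\pm=\mp\int_{d_\pm}^LJ_N(s)\,ds,\qquad J_N(s)=\frac2L{\sum_{m<N}}'\cos u_ms=\frac{\sin((N-\frac12)\pi s/L)}{L\sin(\pi s/2L)}.$$

The integrals of the Dirichlet kernel $J_N$ are uniformly bounded, and $\int_0^LJ_N=1$. Together with the estimates for $r=1$, this settles $j=1$. Finally, $(W_0^\pm)''+(W_0^\pm)'=J_N(d_\pm)=\varphi_2^\pm(t)$. Since $|J_N(d)|\lesssim N/(1+Nd)$ and $J_N(0)\sim2U/\pi$, the case $j=2$ follows. $\square$

Define the mutually orthogonal spaces

$$\mathcal E=\operatorname{span}(e_1,\dots,e_{N-1}),\qquad\mathcal W=\operatorname{span}(e_0,\ \omega_k^\pm:k\le q),$$

and put $\mathcal S=\mathcal E\oplus\mathcal W$. Let $\langle a,b\rangle_n=\Delta\sum_iK_i^2a(t_i)b(t_i)$, with seminorm $\|\cdot\|_n$.

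**Lemma 3.** *(a) For fixed $k,l\ge0$,*

$$\langle\omega_k^\pm,\omega_l^\pm\rangle_n\to\frac{2x_\pm^3}{\pi(2k+2l+3)},\qquad\langle\omega_k^+,\omega_l^-\rangle_n\to0,\qquad\langle\omega_k^\pm,e_0\rangle_n=O\Big(N^{-3/2}+\frac Nn\Big).$$

*(b) On $\mathcal S$, the norms $\|g\|$, $\|g\|_n$ and the Euclidean norm of the coefficients of $g$ are uniformly equivalent. Moreover, $\|g'\|\lesssim N\|g\|$ and $\|g^{(j)}\|_\infty\lesssim N^{j+1/2}\|g\|$ for $j\le2$.*

*Proof:* By Parseval's identity,

$$\langle\omega_k^\pm,\omega_l^\pm\rangle=U^{2k+2l+3}\sum_{m\ge N}u_m^{-2k-2l}\lambda_m^{-2}\to\frac2{\pi(2k+2l+3)}.$$

Lemma 2(a) gives $\|\omega_k^\pm\|\lesssim1$, $\|(\omega_k^\pm)'\|\lesssim N$, and

$$\int d_\pm|\omega_k^\pm\omega_l^\pm|+\int|\omega_k^+\omega_l^-|\lesssim\frac{\log N}N.$$

By (A.1), each discrete inner product in (a) equals $\int x^3ab\,dt+O(N/n)$. This yields the first two limits. Two integrations by parts give $\langle x^3e_0,e_m\rangle=O(m^{-2})$. Hence $\langle x^3e_0,\omega_k^\pm\rangle=O(N^{-3/2})$, which completes (a).

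The matrix with entries $1/(2k+2l+3)=\int_0^1v^{2k+1}v^{2l+1}dv$ is positive definite. So $\|g\|$ is equivalent to the coefficient norm. The derivative bounds follow from Lemma 2(a), from $\|e_m^{(j)}\|_\infty\lesssim m^j$, and from $e_m'+e_m=-\sqrt{2(1+u_m^2)/L}\,\sin u_mt$. Then (A.1) gives $\|g\|_n\asymp\|g\|$. $\square$

Let $\Pi$ be the projection onto $\mathcal W$ with respect to $\langle\cdot,\cdot\rangle_n$. Lemma 3 shows that it is well defined and that $\|\Pi g\|\lesssim\|g\|_n$.

Put $h(t)=C_0(x)/x$ and $\widehat h(t)=\widehat C(x)/x$. Then $T_j=\mathcal T_jh$ and $\widehat T_j=\mathcal T_j\widehat h$, where

$$\mathcal T_0g=xg(t),\qquad\mathcal T_1g=-xg'(t)/S_0,\qquad\mathcal T_2g=g''(t)+g'(t).$$

Let $\xi_m=\Delta\sum_iw_iK_i^{-2}e_m(t_i)\varepsilon_i$, and let $\zeta_m$ be the quadrature error for $\int O_0e_mx^{-2}dx$. By (A.2), $\widehat D_m-D_m=-\lambda_m(\xi_m+\zeta_m)$. Define the observation, discretization and truncation errors

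$$\xi=\sum_{m=1}^{N-1}\xi_me_m,\qquad\zeta=\sum_{m=1}^{N-1}\zeta_me_m,\qquad\eta=-\sum_{m\ge N}\frac{\widetilde A_m}{\lambda_m}e_m,$$

and let $\epsilon(t_i)=\varepsilon_i/K_i$.

**Lemma 4.** *For $\mathbb Q\in\mathcal F(p,R)$,*

$$\widehat h-h=(I-\Pi)\Big(\xi+\zeta-\eta+\sum_{q<k\le p/2}\sum_\pm\theta_k^\pm W_k^\pm\Big)+\Pi\epsilon.\tag{A.3}$$

*Moreover, $\|\zeta\|\lesssim\sqrt N/n$, $\|\eta\|_n\lesssim RN^{-p-2}$, and $\|\eta^{(j)}\|_\infty\lesssim RN^{j-p-3/2}$ for $j\le2$.*

*Proof:* By (2) and (A.2), $h_m:=\langle h,e_m\rangle=(1-D_m)/\lambda_m$ for $m\ge1$. With $h_<=\sum_{m=1}^{N-1}h_me_m$, equations (2) and (3) give

$$h=h_0e_0+h_<+W_0^+-\sum_{0\le k\le p/2}\sum_\pm\theta_k^\pm W_k^\pm+\eta.\tag{A.4}$$

Similarly, $\widehat D_0=1$ and $\widehat D_m=1-\lambda_m(h_m+\xi_m+\zeta_m)$. So (4) and (A.2) give

$$\frac1x{\sum_{m<N}}'\widehat D_mH_m=h_<+\xi+\zeta+W_0^++\text{const}\cdot e_0.\tag{A.5}$$

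After division by $x$, the regressors span $\mathcal W$ and the OLS criterion is proportional to $\|\cdot\|_n^2$. The regression therefore has full rank. With $g$ denoting (A.5), we have $\widehat h=g+\Pi(h+\epsilon-g)$, that is, $\widehat h-h=(I-\Pi)(g-h)+\Pi\epsilon$. This is (A.3).

The function $O_0$ is bounded by $\beta$ and is $1$-Lipschitz. Lemma 1 thus gives $|\zeta_m|\lesssim1/n$ uniformly in $m<N$. By (3), $\|\eta\|\lesssim RN^{-p-2}$ and $\|\eta'\|\lesssim RN^{-p-1}$, so (A.1) bounds $\|\eta\|_n$. The uniform bounds follow from (3) and the Cauchy–Schwarz inequality. $\square$

*Proof of Proposition 1:*

By Lemma 3, $|\mathcal T_jg|\lesssim N^{j+1/2}\|g\|$ on $\mathcal S$. Since $p\le2q+1$, the sum over $k$ in (A.3) is empty. Lemma 4 then gives the bound on $b_j$.

For the stochastic part, define $G\in\mathcal E$ and $B\in\mathcal W$ by

$$\langle G,g\rangle=\mathcal T_j(I-\Pi)g\quad(g\in\mathcal E),\qquad\langle B,g\rangle_n=\mathcal T_jg\quad(g\in\mathcal W).$$

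Both have norm $O(N^{j+1/2})$, and (A.3) gives

$$a_i=\Delta\{w_iK_i^{-2}G(t_i)+K_iB(t_i)\}.\tag{A.6}$$

By Lemma 3(b), $\max_i|a_i|\lesssim N^{j+1}/n$ and $\sum_ia_i^2\lesssim N^{2j+1}/n$.

We now bound the variance from below. For $g\in\mathcal S$, (A.1) gives

$$\sum_ia_iK_ig(t_i)=\langle G,g\rangle+\mathcal T_j\Pi g+O(N^{j+3/2}\|g\|/n)=\mathcal T_jg+o(N^{j+1/2})\|g\|.$$

The last equality can be checked separately on $\mathcal E$ and on $\mathcal W$. The left side is $O((n\sum a_i^2)^{1/2}\|g\|)$ in absolute value. It therefore suffices to show that the norm of $\mathcal T_j$ on $\mathcal S$ is $\gtrsim N^{j+1/2}$, uniformly in $t$.

The squared norm of $\mathcal T_j$ on $\mathcal E$ is $\sum_{m=1}^{N-1}(\mathcal T_je_m)^2$, and

$$\mathcal T_je_m=c_j\sqrt{2/L}\,u_m^j\{\cos(u_mt+j\pi/2)+O(1/m)\}.$$

For $j=0,2$, pair $m$ with $2m$ for $N/4\le m<N/2$, and use $\cos^2y+\cos^22y\ge1/4$.

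For $j=1$, fix a small $c>0$. If $d_\pm\le c/N$, Lemma 2(a) and (c) give $|(\omega_0^\pm)'(t)|\ge U^{3/2}/2$, which suffices. If both distances exceed $c/N$, put $y=\pi t/L$ and $M=\lfloor N/2\rfloor$. Then $|\sin My/\sin y|\le(1-c')M$ for some $c'>0$, and

$$\sum_{m=N-M}^{N-1}\sin^2my\ge\frac12\Big(M-\Big|\frac{\sin My}{\sin y}\Big|\Big)\gtrsim N.$$

This proves (i).

By the Berry–Esseen theorem, the Kolmogorov distance between $\sum a_i\varepsilon_i/s_j$ and $\mathcal N(0,1)$ is $O(\max|a_i|/s_j)=O(\sqrt{N/n})$. Recentering adds at most $|b_j|/s_j$. This proves (ii).

For (iii), $\operatorname{Var}(\sum a_i^2\varepsilon_i^2)/s_j^4\lesssim\max a_i^2/s_j^2\to0$. The $i$-th residual differs from $\varepsilon_i$ by $C_0(K_i)-\widehat C(K_i)$. By (i), this difference tends to zero in mean square uniformly in $i$. The Cauchy–Schwarz inequality completes the proof. $\square$

*Proof of Proposition 2:*

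We start with the variance at a fixed interior $t$. By Lemmas 2(a) and 3(b), the norm of $\mathcal T_j$ on $\mathcal W$ is $O(N^{j-1/2}+1)$. Hence $\|B\|$ and $\|G-c_jG_0\|$ are $o(N^{j+1/2})$, where

$$G_0(s)=\sum_{m=1}^{N-1}e_m^{(j)}(t)e_m(s)=\frac1L\sum_{m=1}^{N-1}u_m^j\Big\{\cos\big(u_m(t-s)+\tfrac{j\pi}2\big)+\cos\big(u_m(t+s)+2\vartheta_m+\tfrac{j\pi}2\big)\Big\}.$$

Summation by parts shows that $G_0=O(N^j)$ outside any fixed neighborhood of $t$. It also gives

$$\|G_0\|^2=\sum_{m=1}^{N-1}e_m^{(j)}(t)^2\sim\frac{U^{2j+1}}{\pi(2j+1)}.$$

Thus $G_0^2/\|G_0\|^2$ concentrates at $t$. Equation (5) follows from (A.6) and from (A.1) with weights $w_i^2/\bar w$.

For the bias, apply Lemma 4 with $p=2q+3$. Uniformly in $x$,

$$b_j=U^{-2q-7/2}\sum_\pm\theta_{q+1}^\pm\,\mathcal T_j(I-\Pi)\omega_{q+1}^\pm+O(N^{j-2q-9/2})+o(s_j).\tag{A.7}$$

Lemma 3(a) gives the limit of the normal equations for $\Pi\omega_{q+1}^\pm$. Solving them, and reading the coefficient of $e_0$ from its own equation, we obtain

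$$(I-\Pi)\omega_{q+1}^\pm=\sum_{k\le q+1}(\gamma_k+o(1))\omega_k^\pm+\sum_{k\le q}o(1)\,\omega_k^\mp+O\Big(N^{-3/2}+\frac Nn\Big)e_0,\tag{A.8}$$

where

$$\gamma_{q+1}=1,\qquad\sum_{k=0}^{q+1}\frac{\gamma_k}{2k+2l+3}=0\quad(l=0,\dots,q).\tag{A.9}$$

These equations say that $\sum_k\gamma_kv^{2k+1}$ is the monic Legendre polynomial of degree $2q+3$. Its value at $v=1$ is $\sum_k\gamma_k=\kappa_q$. The $e_0$ term contributes $o(N^{-2q-4})+O(1/n)$ to (A.7), which is negligible. Lemma 2(b) now gives (6).

By Proposition 1, applied with $p=1$, statement (7) holds if and only if $b_j/s_j\to0$. The functions $\varphi_j^\pm(t)$ are bounded in $N$, and $U^{j-2q-4}/s_j\asymp(n/N^{4q+9})^{1/2}$. This proves the first claim in (ii).

For the second claim, pass to a subsequence on which $N^{4q+9}/n$ is bounded and $N$ has fixed parity. Along it,

$$\sum_\pm\theta_{q+1}^\pm\varphi_j^\pm(t)=\frac2L\operatorname{Re}\Big[\mathrm i^jz^N\Big(\frac{\theta_{q+1}^+}{1-z}+\frac{(-1)^N\theta_{q+1}^-}{1+z}\Big)\Big]=\varrho(t)\cos(Ut+\phi(t)),$$

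where $\varrho$ and $\phi$ do not depend on $N$. We have $\varrho(t)>0$ because $(1+z)/(1-z)$ is purely imaginary and nonzero. So (7) at $t$ forces $\cos(Ut+\phi(t))\to0$.

Let $E$ be the set where this cosine tends to zero. Dominated convergence gives $\int_E\cos^2(Ut+\phi)\,dt\to0$. By the Riemann–Lebesgue lemma, the same integral tends to $|E|/2$. Hence $E$ is a null set, which proves (ii).

At the endpoint $t_\pm$, equations (A.7) and (A.8) and Lemma 2(a), (c) give

$$b_j=c_j\theta_{q+1}^\pm U^{j-2q-3}\Big\{\sum_k\gamma_kv_{jk}+o(1)\Big\}+o(s_j).$$

Since $U^{j-2q-3}/s_j\asymp(n/N^{4q+7})^{1/2}$, it remains to show that $\sum_k\gamma_kv_{jk}\ne0$. Write

$$\sum_{k=0}^{q+1}\frac{\gamma_k}{2k+y}=\frac{P(y)}{\prod_{k=0}^{q+1}(2k+y)}.$$

The polynomial $P$ is nonzero and has degree at most $q+1$. By (A.9), it vanishes at $3,5,\dots,2q+3$, so it has no other zeros. For $j=0,1,2$, the required sum is a nonzero multiple of $P(1)$, $P(0)$ and $P(-1)$, respectively. This proves (iii). $\square$

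*Proof of Proposition 3:*

The centered part of $S_0\widehat\delta^V$ is

$$\varepsilon_n\Big(1+\sum_m\frac{(-1)^mu_m^2H_m}\beta\Big)-\varepsilon_1\sum_m\frac{u_m^2H_m}\alpha-\Delta\sum_iw_i\varepsilon_i\Psi(K_i)+\beta(\widehat\theta_0^--\mathbb E\widehat\theta_0^-),$$

where $1\le m<N$, $H_m=H_m(x)$ and $\Psi=\sum_mu_mH_m\widetilde\psi_m$. By (A.2),

$$u_m^2H_m=\frac2L\{(-1)^m\beta-x\cos u_mt\}+O(1/m).$$

At an interior $t$, the first two terms therefore have coefficients $2N/L+O(\log N)$ and $O(\log N)$.

As a function of log-strike, $K^2\Psi(K)$ is a trigonometric polynomial with coefficients $O(m)$. Its norm is $O(N^{3/2})$ and the norm of its derivative is $O(N^{5/2})$. By (A.1), the third term has variance $O(N^3/n)$.

Since $H_m'(\beta)=0$, equation (4) gives $\widehat\theta_0^-=-\widehat C'(\beta)$. By Proposition 1(i), the fourth term also has variance $O(N^3/n)=o(N^2)$. This proves the expansion.

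The variable $\varepsilon_n$ has variance bounded below and a bounded fourth moment, so it cannot concentrate around any sequence of constants. The last two claims follow. $\square$

*Proof of Proposition 4:*

The upper bound in (i) follows from Proposition 1(i).

For both lower bounds, choose a law with mean $F$ under which the density of $\log(S_T/\alpha)$ equals a small constant $f_*>0$ on $[-1,L+1]$. The remaining mass is placed on the two sides of this interval so as to match the mean. Let $g$ be smooth, with compact support in $(-1,L+1)$ and $\|g''+g'\|_\infty\le f_*$. Replacing $f_*$ by $f_*+g''+g'$ preserves total mass and mean, and changes call prices by $xg(t)$. The perturbed prices are thus free of arbitrage.

For (i), take $N=n^{1/(2p+4)}$ and $g(s)=cN^{-p-3/2}\phi(N(s-t))$. Here $\phi$ is smooth and compactly supported, $\phi^{(j)}(0)\ne0$, and $c$ is small. Both laws belong to $\mathcal F(p,R)$ for large $n$. Their Kullback–Leibler divergence is $O(nN^{-2p-4})=O(1)$, while $|\mathcal T_jg|\asymp N^{j-p-3/2}$. The two-point bound (Tsybakov, 2009, Theorem 2.2) proves (i).

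We turn to the upper bound in (ii). Here $n\asymp U_*^{2p+5}$ and $N\asymp U_*\log n$. Let $\delta_k^\pm=\widehat\theta_k^\pm-\theta_k^\pm$. Comparing (A.3) with (A.4) and (A.5) shows that $-U^{-2k-3/2}\delta_k^\pm$ is the coefficient of $\omega_k^\pm$ in $\Pi(\epsilon-\xi-\zeta+\eta)$.

This coefficient is a functional of norm $O(1)$ on $\mathcal W$. The argument leading to (A.6) bounds its variance by $O(1/n)$, and Lemma 4 bounds its mean. Uniformly over the class,

$$\mathbb E(\delta_k^\pm)^2\lesssim N^{4k+3}(n^{-1}+N^{-2p-4}).$$

The error in the $m$-th cosine coefficient of $\widetilde f$ is

$$-\ell_m\lambda_m\xi_m-(1-\ell_m)\widetilde A_m-\ell_m\lambda_m\zeta_m-\ell_m(\delta_0^++(-1)^m\delta_0^-)+(1-\ell_m)\sum_{k=1}^q\frac{\delta_k^++(-1)^m\delta_k^-}{u_m^{2k}}.$$

For $m=0$, only the $\delta_0^\pm$ term is present.

We have $\sum\ell_m^2\lesssim U_*$, and $\sum(1-\ell_m)^2u_m^{-4k}\lesssim U_*^{1-4k}$ for $1\le k\le p/2$. The expected squared norm of the terms in $\delta_k^\pm$ is therefore of order at most

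$$U_*^{-2p}\big\{(\log n)^{4k+3}/U_*+(\log n)^{4k-2p-1}\big\}=o(U_*^{-2p}).$$

The terms in $\zeta_m$ contribute $O(U_*^5/n^2)$, which is also negligible.

By (3), $\frac2L\sum(1-\ell_m)^2\widetilde A_m^2\le R^2U_*^{-2p}$. By (A.1), $\operatorname{Var}\xi_m=\Delta\{V/L+O(1/m+m/n)\}$. Hence

$$\frac2L\sum_m\ell_m^2\lambda_m^2\operatorname{Var}\xi_m\sim\frac{\Delta V}\pi U_*^5\int_0^1v^4(1-v^p)^2dv=\frac{2p}5R^2U_*^{-2p}.$$

The $\xi_m$ are centered, so these two contributions add. The triangle inequality gives the upper bound.

For the lower bound in (ii), fix $\rho\in(0,1)$ and divide $[0,L]$ into finitely many cells of length $l$. On cell $c$, with left endpoint $s_c$, let $\tau_c$ be the minimum of $\sigma^2(x)/x^3$. Choose a smooth function $0\le\chi_c\le1$ supported inside the cell, with $\int\chi_c^2\ge(1-\rho)l$. For the frequencies $\nu_m=m\pi/l\in[\rho U_*,U_*)$, put

$$\phi_{cm}(t)=\chi_c(t)\sqrt{2/l}\,\cos(\nu_m(t-s_c)),\qquad g=\sum_{c,m}y_{cm}\phi_{cm},\qquad f=f_*+g''+g'.$$

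For each fixed $r$, Leibniz's rule and the Riemann–Lebesgue lemma give

$$\|g^{(r)}\|\lesssim U_*^r|y|,\qquad\|g^{(r)}\|_\infty\lesssim U_*^{r+1/2}|y|,\qquad\|\phi_{cm}^{(r)}\|^2\sim\nu_m^{2r}\,l^{-1}\!\int\chi_c^2,$$

where the last relation is uniform in $c$ and $m$.

Let the $y_{cm}$ be independent centered Gaussians with variances $(1-\rho)\Delta\tau_c\{(U_*/\nu_m)^p-1\}$. Then $\mathbb E|y|^2\lesssim\Delta U_*$. Since $\sum_cl\tau_c\le V$,

$$\mathbb E\|f^{(p)}\|^2\le(1-\rho+o(1))\frac{\Delta V}\pi U_*^{2p+5}\int_0^1(v^{p+4}-v^{2p+4})\,dv=(1-\rho+o(1))R^2.$$

Both $\|f^{(p)}\|$ and $|y|/\sqrt{\Delta U_*}$ are $O(U_*^{-1/2})$-Lipschitz functions of the standardized vector $y$. By Gaussian concentration, outside an event of probability $O(e^{-c'U_*})$ we have $\|f^{(p)}\|\le R$ and $\|f-f_*\|_\infty\lesssim U_*^{1/2-p}\to0$. Outside this event, the perturbed law belongs to $\mathcal F(p,R)$.

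The data form a Gaussian linear model in $y$. By (A.1) and $\chi_c\le1$, its information matrix satisfies

$$\sum_i\frac{K_i^2g(t_i)^2}{\sigma_i^2}\le(1+o(1))\sum_{c,m}\frac{y_{cm}^2}{\Delta\tau_c}.$$

For large $n$, the posterior covariance therefore dominates the diagonal matrix with entries $(1-\rho)\Delta\tau_c\{1-(\nu_m/U_*)^p\}$. The Bayes risk for $f$ is the trace of the product of this covariance and the Gram matrix of the functions $\phi_{cm}''+\phi_{cm}'$. It is thus at least

$$(1+o(1))(1-\rho)^2\,\frac\Delta\pi\Big(\sum_cl\tau_c\Big)U_*^5\int_\rho^1v^4(1-v^p)\,dv.\tag{A.10}$$

Project any estimator onto the ball $\{\|\cdot-f_*\|\le1\}$. This does not increase its loss outside the exceptional event. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(e^{-c'U_*/2})$ to the Bayes risk of the projected estimator. So (A.10) also bounds the minimax risk over $\mathcal F(p,R)$ from below.

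Letting $n\to\infty$, and then $l\to0$ and $\rho\to0$, gives the asymptotic lower bound

$$\frac{\Delta V}\pi U_*^5\,\frac p{5(p+5)}=\frac{2p+5}5R^2U_*^{-2p}.\qquad\square$$
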